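# The Limits of the Euclidean Bridge: Optimal Front Ends for DTW-Certified Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Alpcan, Leckie and Erfani certify time-series anomaly detectors under Dynamic Time Warping (DTW) by converting an $\ell_2$ certificate through a lower bound on DTW. They suggest that sharper lower bounds would give larger radii. We determine the limit of this approach, even when the series may first pass through an arbitrary deterministic *front end* that re-times it while keeping its shape. For white noise of length $T$ and a fixed $\ell_2$ radius, the published conversion gives DTW radius $0$, and the best possible conversion gives $\Theta(1/T)$. A suitable front end raises the radius to $T^{-1/3}$, up to logarithmic factors. Our main result is a matching impossibility theorem, valid for every warping band and for discontinuous front ends of any output length. If the guarantee must hold at every input, a small $\ell_2$ radius $r$ yields an optimal DTW radius of $\Theta(r/T)$.

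## 1 Introduction

Most robustness certificates are stated in the $\ell_2$ norm. Time series, however, can be attacked by warping [2], which moves a signal far in $\ell_2$ while hardly changing its shape. Liu et al. [1] connect the two settings. They obtain an $\ell_2$ radius $r$ from randomized smoothing, then use the Keogh lower bound [3] to fit a DTW ball inside the certified Euclidean ball. Their radius is positive only when $r$ exceeds the total slack $R$ of the Keogh envelope. On noisy signals, $R$ has order $\sqrt T$.

There are two natural ways to strengthen this bridge. The first, proposed in [1], is to use a better lower bound. The second is to undo the warp before certifying, for example by arc-length resampling, template alignment or a learned alignment module. Both keep the defense model-agnostic, since the detector still receives the same curve up to timing. We settle what each can achieve.

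| Conversion of a fixed $\ell_2$ radius $r$ | At every input (small $r$) | At typical white noise |
|---|---|---|
| Keogh bound [1] | $0$ | $0$ |
| Best conversion, no front end | $0$ | $\Theta(1/T)$ |
| Best conversion, best front end | $\Theta(r/T)$ | $T^{-1/3}(\log T)^{\pm O(1)}$ |

The contributions are as follows:

- We prove that no shape-preserving front end beats $T^{-1/3}$ by more than logarithmic factors on a constant fraction of white-noise inputs.
- We construct a front end of linear output length that attains this rate, even against unconstrained DTW.
- We determine the optimal worst-case radius and show that arc-length resampling attains it.

Section 4 also corrects the closed-form radius of [1].

## 2 Related Work

**Certified Robustness.** Gaussian smoothing [4] and its percentile version [5] give $\ell_2$ certificates. The closest work is [1], and we know of no later improvement of its DTW certificate. Known barriers for smoothing [6, 7] concern $\ell_p$ threats. Our barrier applies however the $\ell_2$ certificate was obtained.

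**Canonicalization.** Dym, Lawrence and Siegel [8] rule out continuous canonicalizations for several group actions by topological arguments. Theorem 3.3 is a quantitative obstruction of that kind for warping. Theorem 3.4 must also handle maps that hide their discontinuities on rare inputs. Jain [9] studies the quotient of time series by zero-cost warps. Chakraborty, Goldenberg and Koucký [10] use random re-timing to convert edit distance into Hamming distance.

**Techniques.** The construction draws on spherical-cube rounding [11], synchronizing sets [12], the exponential mechanism [13] sampled by the Gumbel-max trick, and the play operator [14]. The impossibility proof borrows the Maurey–Pisier interpolation [15], the stability of circumcenters [16], and the principle behind magnetic Hardy inequalities [17]: a function that gains a phase around a loop must be small or have a large gradient.

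## 3 Optimal Transfer of $\ell_2$ Certificates to DTW

### 3.1 Problem Setup

**Distance Metrics.** Inputs lie in $[0,1]^T$. A *warping path* runs from $(1,1)$ to $(T,T)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. It has *band* $w$ if its pairs satisfy $|i-j|\le w$. Its *cost* is $(\sum_{(i,j)}|x_i-y_j|^2)^{1/2}$. For a given band $w\ge1$, $DTW(x,y)$ is the least cost. The norm $\|\cdot\|$ is Euclidean.

**Front Ends.** Identify a sequence with its piecewise linear interpolation $x(t)$. A *matching* of curves $x,z$ is a continuous, coordinatewise nondecreasing path of time pairs $(t,t')$ that traverses both. Its *error* is $\max|x(t)-z(t')|$.

A *front end* is any map $P:[0,1]^T\to\mathbb R^N$. It is *$\varepsilon$-faithful* if every $x$ has a matching with $P(x)$ of error at most $\varepsilon$, that is, if their Fréchet distance is at most $\varepsilon$. We put no condition on $N$, on continuity or on computational cost.

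**Certified Defense Goal.** The defended detector is $d\circ P$, where $d$ is certified to be constant on the closed $\ell_2$ ball of radius $r$ about $P(x)$. The *transferred radius* is
$$e_P(x,r)=\inf\{DTW(x,y):\|P(x)-P(y)\|>r\}.$$
Lemma 3.2 of [1] takes $P=\mathrm{id}$ and replaces DTW here by a lower bound.

### 3.2 Theoretical Analysis of the Transferred Radius

We first show that $e_P$ is exactly what an $\ell_2$ certificate implies. We then treat the identity, the worst case and the typical case.

**Lemma 3.1.** *The certificate implies $d(P(y))=d(P(x))$ whenever $DTW(x,y)<e_P(x,r)$. No larger radius is valid for all percentile-smoothed detectors with this certificate.*

*Proof.* The first claim is the definition. For the second, as in [4], take any $y$ with $\|P(y)-P(x)\|>r$, and let $v$ be the unit vector along $P(y)-P(x)$. Median smoothing leaves the score $z\mapsto\langle z-P(x),v\rangle$ unchanged. With threshold $r$, it has certified radius $r$ at $P(x)$ and changes its decision at $P(y)$. ∎

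Let $X$ be uniform on $[0,1]^T$.

**Proposition 3.2 (No Front End).** *For fixed $r>0$ and any band, $e_{\mathrm{id}}(X,r)=\Theta(1/T)$ in probability.*

*Proof.* The least gap $|X_i-X_{i+1}|$ is $\Theta(1/T)$ in probability, whether taken over all $i$ or over $i\le T/2$. A non-diagonal path matches two consecutive samples of $X$ to one value, so it costs at least the least gap divided by $\sqrt2$. The diagonal path costs $\|X-y\|$. This gives the lower bound.

Conversely, delete $X_{i+1}$ at the least gap with $i\le T/2$, and repeat $X_T$. The cost in band 1 is that gap, while the $\ell_2$ distance is $\Theta(\sqrt T)$ in probability. ∎

**Theorem 3.3 (Every Input).** *Let $0<\varepsilon,r\le1/40$ and let $T$ be large. For every band and every $\varepsilon$-faithful $P$, some $x$ has $e_P(x,r)\le300r/T$. Arc-length resampling at $\lceil T/\varepsilon\rceil+1$ points is $\varepsilon$-faithful and has $e_P(x,r)\ge r\sqrt\varepsilon/(10T)$ for all $x$.*

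The proof is in Appendix B.

**Theorem 3.4 (Optimal Radius on White Noise).** *There are absolute constants $\varepsilon_0,C>0$ such that, for all fixed $r>0$ and $0<\varepsilon\le\varepsilon_0$, the following hold as $T\to\infty$.*

*(a) Uniformly over all bands, all $N$ and all $\varepsilon$-faithful $P$,*
$$\Pr\big[e_P(X,r)>T^{-1/3}\log^CT\big]=o(1).$$

*(b) Some $\varepsilon$-faithful $P$ with $N=O(T)$ satisfies, for all bands,*
$$\Pr\big[e_P(X,r)\ge T^{-1/3}\log^{-C}T\big]=1-o(1).$$

Part (a) holds in outer probability, so $P$ need not be measurable.

*Proof sketch.* A front end can cut the input at anchors about $\ell$ samples apart and resample each piece continuously. Resampling magnifies a perturbation of size $e$ by a factor $\ell$, so it needs $e\lesssim1/\ell$. Keeping $T/\ell$ discrete anchor choices stable needs $e\lesssim\sqrt{\ell/T}$. These conditions balance at $\ell=T^{1/3}$.

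For the converse, we extract from an arbitrary $P$ a *phase* on each block of length about $\ell$. It records which input time certain output coordinates display. A zero-cost warp advances the phase by one, whereas stability of $P$ makes it nearly constant. A Poincaré inequality shows that these facts are incompatible on most inputs. Complete proofs are in Appendices C and D.

### 3.3 Construction of the Optimal Front End

Throughout, $b=\lceil\log^2T\rceil$ and $\ell=\lceil T^{1/3}\rceil$. Put $\kappa=\varepsilon/10$ and $\tau=\kappa^2/16$.

**Remove small oscillations.** Given $y$, let $\hat y_1=y_1$, and let $\hat y_i$ be the point of $[y_i-\kappa,y_i+\kappa]$ nearest to $\hat y_{i-1}$. Let $S_y=\sum|\hat y_{i+1}-\hat y_i|$, and let $\gamma_y:[0,S_y]\to[0,1]$ traverse $\hat y$ at unit speed. Extend $\gamma_y$ continuously to $\mathbb R$, with slope $-1$ on the left and $+1$ on the right.

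**Locate patterns.** Fix a set $U$ of *patterns* $[0,3b]\to[0,1]$ that approximates every 1-Lipschitz such function within $\kappa/2$, with $\log|U|=O(b)$. Define
$$d_u(y,s)=\sup_{0\le t\le3b}|\gamma_y(s+t)-u(t)|,\qquad q_u(y)=\big(\kappa-\min_sd_u(y,s)\big)_+.$$
If $\min_sd_u(y,s)\le2\kappa$, the *anchor* $a_u(y)$ is $b$ plus the barycenter of the weight $(3\kappa-d_u(y,s))_+\,ds$. It lies in $[b-2,S_y-b]$.

**Choose all anchors jointly.** For $c\subseteq U$, let
$$W_c(y)=\frac1\ell\int\max_{u\in c}\Big(q_u(y)-\frac{|s-a_u(y)|}{\ell}\Big)_+ds-2\tau|c|.$$
Patterns with $q_u=0$ contribute nothing to the integral. Draw independent standard Gumbel variables $Z_c$ once and for all. Let $c(y)$ maximize $b^2W_c(y)+Z_c$.

**Resample.** The anchors of $c(y)$ divide $[0,S_y]$ into $n$ slots. Map $[0,n]$ onto $[0,S_y]$ piecewise linearly, one unit per slot. Let $P(y)$ list the values of $\gamma_y$ at the images of $N$ equally spaced points, endpoints included. Here $N$ is a large constant multiple of $T$.

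If an anchor is undefined, or two consecutive sampling positions are more than $\varepsilon/2$ apart, output instead $y$ padded with copies of $y_T$. In both cases $P$ is $\varepsilon$-faithful.

## 4 A Numerical Example

Theorem 3.3 of [1] states the radius $\sqrt{M^2+r^2-R^2}-M$ for $r>R$, where $M$ is the largest slack of a single sample. With the usual warping paths of Section 3.1, this can exceed $e_{\mathrm{id}}$.

Work in $\mathbb R^T$ with the defaults $T=50$ and $w=4$ of [1]. Let $x=(0,0,1,0,1,\dots,1,0)$ and $r=\sqrt{53}$. Then $R^2=50$ and $M=1$, so the stated radius is $1$.

Let $y=(x_2,\dots,x_{50},x_{50})$, so that $DTW(x,y)=0$ and $\|y-x\|=\sqrt{48}$. The point $y'=x+1.06(y-x)$ satisfies
$$\|y'-x\|>r,\qquad DTW(x,y')\le0.06\sqrt{48}<0.42.$$
By the proof of Lemma 3.1, the stated certificate fails for a linear score.

The Keogh bound is the distance to a box whose farthest corner is at distance $R$ from $x$. The correct Keogh radius is therefore $(r-R)_+$. The table in Section 1 holds for either formula.

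## 5 Conclusion and Limitations

On white noise, sharper lower bounds cannot lift the bridge of [1] above order $1/T$. Re-timing lifts it to $T^{-1/3}$ and no further, up to logarithms.

The results are asymptotic, and Theorem 3.4 is proved for univariate uniform noise. The constant $\varepsilon_0$ is very small and has not been optimized. The optimal front end is not computationally efficient. The impossibility theorems do not cover defenses that discard the shape of the signal, draw fresh random warps inside the smoothing, or use more information than an $\ell_2$ radius.

## A Matchings of White Noise

In Appendices A, C and D, constants may depend on $r$ and $\varepsilon$. The symbol $\lesssim$ also hides absolute powers of $\log T$, independent of $C$. Put $B=b^2$. Lemma A.1 fixes an absolute constant $\delta\le1/10$, and we set $\varepsilon_0=\delta/4$.

An index $i$ is a *peak* of $x$ if $x_i>3/4$ and $x_{i\pm1}<1/4$. An *echo* is a pair of index intervals $(I,I')$ with $|I'|\le2|I|$ that admits a strictly increasing map $\psi$ from the peaks in $I$ into $I'$, with
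$$\psi(i)\ne i\quad\text{and}\quad|x_i-x_{\psi(i)}|\le\delta\quad\text{for every peak }i\in I.$$
A peak $i$ is *rigid* if there is no echo $(I,I)$ with $i\in I$ and $|I|<b$. Define
$$m_i(x)=\min\big\{1,\ b^3\operatorname{dist}_\infty(x,\{x':i\text{ is not a rigid peak of }x'\})\big\}.$$
Away from the ends, $m_i$ is a fixed function of $x_{i-b},\dots,x_{i+b}$, and it is $b^3$-Lipschitz in the maximum norm.

**Lemma A.1.** *For a small absolute $\delta$, with probability $1-o(1)$ the series $X$ is* regular, *meaning:*

- *(R1) Any $n\ge b$ consecutive indices contain at least $n/400$ peaks.*
- *(R2) There is no echo with $|I|\ge b$.*
- *(R3) Any $B$ consecutive indices contain an $i$ with $m_i=1$.*

*Proof.* An interior index is a peak with probability $1/64$, and disjoint triples are independent. So $n$ consecutive indices contain fewer than $n/400$ peaks with probability $O(\exp(-cn))$. This gives (R1).

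Fix $I,I'$ with $|I|=n$. There are at most $8^n$ choices for the domain and image of $\psi$. An increasing map without fixed points has no cycles. Hence its $k$ closeness constraints hold with probability at most $(2\delta)^k$. If $(2\delta)^{1/400}\le1/16$, an echo with at least $n/400$ peaks has probability at most $2^{-n}$. A union bound and (R1) give (R2).

An index is a non-rigid peak with probability at most
$$\sum_{n\ge1}n\min\{8^n\cdot2\delta,\ 2^{-n}+O(\exp(-cn))\}.$$
By dominated convergence, this is below $1/200$ for small $\delta$. Being a rigid peak is decided by $O(b^2)$ inequalities, each within $2b^{-3}$ of equality with probability $O(b^{-3})$. Thus $\Pr[m_i=1]\ge1/100$ for large $T$. Any $B$ consecutive indices contain $\Omega(b)$ independent trials, which gives (R3). ∎

**Partners.** Consider a matching of error at most $1/10$ between two subcurves of $x$. Cut it once at each integer value of the first coordinate. For a peak $i$, the part between the cuts at $i-1$ and $i+1$ covers an interval in the second coordinate. On that interval, $x$ has its maximum at an interior integer, which we call the *partner* of $i$.

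Partners are strictly increasing in $i$, and the value at the partner differs from $x_i$ by at most the error. A peak is *fixed* if it is its own partner.

**Lemma A.2.** *Let $x$ be regular.*

*(a) If two subcurves are matched with error at most $\delta$, and one spans time at least $2b$, then some matched pair has $|t-t'|\le1$.*

*(b) Suppose a matching of $x$ with itself has error at most $\delta$ outside $O(1)$ stretches, along each of which both coordinates advance by $O(b)$. Then $|t-t'|=O(b)$ throughout. Every rigid peak farther than $2B$ from these stretches and from the ends is fixed.*

*Proof.* (a) Take partners from the longer subcurve into the shorter. If no peak were fixed, they would form an echo contradicting (R2).

(b) Go backwards from any pair. By (a), we reach a pair with $|t-t'|\le1$ after both coordinates have moved by $O(b)$. This proves the first claim.

Suppose a rigid peak $i$ as in the statement is not fixed. Let $I\ni i$ be a maximal subinterval of $[i-B,i+B]$ containing no fixed peak.

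- If $I$ reaches $i-B$ or $i+B$, its partners lie in an interval of $|I|+O(b)\le2|I|$ indices. This contradicts (R2).
- Otherwise $I$ lies between two fixed peaks, so $(I,I)$ is an echo. This contradicts (R2) or rigidity. ∎

**Passage values.** Let $p_i(t,v)$ equal $0$ for $t\le i-1$, equal $1$ for $t\ge i$, and equal $\min\{1,(5v-2)_+\}$ in between. It measures whether a point with time $t$ and displayed value $v$ has passed the rise into $i$.

**Lemma A.3.** *Suppose a matching of $x$ with itself fixes the peak $i$ and has error at most $1/10$ while its first coordinate is in $[i-1,i+1]$. Let $(t,t')$ be any matched pair, and let $|v-x(t)|,|v'-x(t')|\le1/20$. Then*
$$|p_i(t,v)-p_i(t',v')|\le5|v-v'|,$$
*and the left side vanishes unless $t\in[i-1,i]$.*

*Proof.* The matching contains a pair $(t_0,i)$ with $|t_0-i|<1$ and $x(t_0)>0.65$. Take an earlier pair whose smaller coordinate is $i-1$. Both its values are below $0.35$, so both its coordinates lie on the rising edge $[i-1,i]$. Take also the first pair whose larger coordinate is $i$. Both its coordinates lie on the rising edge, with values above $0.65$.

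Before the former pair, both passage values are $0$. After the latter, both are $1$. In between, both are given by the same 5-Lipschitz function of the displayed value. ∎

**Composite matchings.** Call the output coordinates *cells*. For each $x$, fix a matching with $P(x)$ of error at most $\varepsilon$, and a time $t_j(x)$ matched to each cell $j$. The output piece matched to a peak $i$ has an interior maximum, so it contains a cell with $t_j\in[i-1,i+1]$ and $p_i(t_j,P(x)_j)=1$. Distinct peaks give distinct cells.

Given a warping path between $g$ and $g'$, compose the matchings
$$g\leftrightarrow P(g)\leftrightarrow P(g')\leftrightarrow g'\leftrightarrow g,$$
matching the two outputs cell by cell. The four errors add. We may take this *composite matching* to contain every pair $(t_j(g),t_j')$, where the warping path matches the time $t'_j$ of $g$ to the time $t_j(g')$ of $g'$.

## B Proof of Theorem 3.3

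**A loop.** Let $n=\lfloor(T-1)/6\rfloor$ and $h=43r/n$. Suppose $e_P(x,r)>h$ for all $x$. Let $x^a$ vanish except for spikes at positions $2,4,\dots,6n$. The first $n$ spikes have height $a$, the middle $n$ have height $1$, and the last $n$ have height $1-a$.

Move $a$ from $0$ to $1$ in steps of $\ell_2$ length at most $h$. Then return from $x^1$ to $x^0$ by $2n$ unit shifts, each of cost zero in band 1. This loop has $\nu\le\sqrt{2n}/h+2n+1$ steps, and each moves the output by at most $r$.

Each step has a composite matching of error at most $2\varepsilon+r+h\le1/10$. The numbers $0,a,1-a,1$ leave a gap of length at least $1/3$. Spikes above this gap have partners, defined as for peaks, which are again above the gap. A strictly increasing self-map of a finite set is the identity. So all unit spikes are fixed.

By Lemma A.3, a step therefore changes a sum of passage values of cell $j$ over unit spikes by at most five times the change in that cell.

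**Counting passages.** At $x^0$, choose a cell on the $k$-th unit spike for each $n/2<k\le n$, and call this set $J$. Let $V_j$ and $V_j'$ be the variations of cell $j$ along the two parts of the loop.

Following the first part forwards, at $x^1$ the cell has passed at least $n/2-5V_j$ middle spikes. Following the second part backwards, it has passed at most $n+5V_j'$ unit spikes, hence at most $5V_j'$ middle spikes. Thus $V_j+V_j'\ge n/10$.

By Cauchy–Schwarz, $\nu r\sqrt{|J|}\ge|J|n/10$, so $\nu\ge n^{3/2}/(15r)$. For large $n$ this forces $h\le30\sqrt2\,r/n$, a contradiction. Finally, $43r/n\le300r/T$ for large $T$.

**Arc length.** Here arc length means total variation. Sampling at $N=\lceil T/\varepsilon\rceil+1$ equally spaced arc lengths is $\varepsilon$-faithful. Along a path of cost $e$, we have $\Delta:=\sum|x_i-y_j|\le\sqrt{2T}e$. Matched points differ by at most $\Delta$ in value and $2\Delta$ in arc length. Total lengths also differ by at most $2\Delta$. So each cell changes by at most $5\Delta$, and
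$$\|P(x)-P(y)\|\le5\sqrt{2TN}\,e\le10Te/\sqrt\varepsilon.\qquad∎$$

## C Proof of Theorem 3.4(a)

Widening the band decreases $e_P$, so take $w=1$. Put $e=T^{-1/3}\log^CT$ and $\theta=\ell^{-1/2}$. Call $g$ *good* if it is regular and $e_P(g,r)>e$. We show that good inputs have outer measure $o(1)$.

### C.1 Stabilizing the output

Split the indices into $K=\lceil(30r/\delta)^2\rceil$ consecutive segments of nearly equal length. For $0\le n\le K$, put $e_n=4^{n-K}e$. Let $\mathcal N_n(g)$ consist of the inputs joined to $g$ by a band-1 path of cost at most $e_n$ whose off-diagonal pairs lie in the first $n$ segments. Let $R_n(g)$ be the radius of the smallest ball containing $P(\mathcal N_n(g))$.

For good $g$, these radii are nondecreasing and at most $r$. So $R_{n+1}^2-R_n^2\le r^2/K$ for some $n<K$. Classify good inputs by this $n$ and by the value of $R_n^2$, in bins of width $r^2/K$. There are $K^2$ classes, so it suffices to treat one class $G$. Let $Q(g)$ be the center of the ball defining $R_n(g)$. Then $\|Q(g)-P(g)\|\le r$.

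Suppose $g,g'\in G$ are joined by a band-1 path of cost at most $e_n$ whose off-diagonal pairs lie in segment $n+1$. Splice it with a path defining a point of $\mathcal N_n(g')$. Each index is used at most three times, so the resulting cost is at most $2\sqrt3e_n$. Hence $\mathcal N_n(g')\subseteq\mathcal N_{n+1}(g)$.

Nested sets with circumradii $R\le R'$ have circumcenters within $\sqrt{R'^2-R^2}$ of each other. Comparing both $Q(g)$ and $Q(g')$ with the circumcenter of $P(\mathcal N_{n+1}(g))$ gives
$$\|P(g)-P(g')\|\le r,\qquad\|Q(g)-Q(g')\|\le3r/\sqrt K\le\delta/10.\tag{1}$$

Place $L=\Theta(\ell^2)$ disjoint *blocks* of $10\ell$ consecutive indices in segment $n+1$. A cell is *dirty* for $g$ if $|P(g)_j-Q(g)_j|>\delta/10$. Let $G_k$ consist of those $g\in G$ with no dirty cell whose time $t_j(g)$ is in block $k$. There are $O(1)$ dirty cells, so each $g\in G$ belongs to all but $O(1)$ of the sets $G_k$.

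### C.2 The phase of a cell

Within a block, number the indices $1,\dots,10\ell$. A *shift* $(i,i')$, where $1\le i\le\ell$ and $9\ell\le i'<10\ell$, is the path with pairs $(a,a+1)$ for $i\le a\le i'$, and pairs $(a,a)$ for $a\le i$ or $a>i'$. A path $\pi$ is *elementary* if it is diagonal except for one shift in each of $|\pi|$ blocks. Define
$$c_\pi(g,z)=\Big(\sum_a\max_{a':(a,a')\in\pi}|g_a-z_{a'}|^2\Big)^{1/2}.$$
This is $\sqrt2$-Lipschitz in $z$. Put $h=e_n/20$. The pair $(g,\pi)$ *covers* $z$ if $c_\pi(g,z)\le5h$.

Fix a block $k$, and let $g\in G_k$. Let $s=1$ if $\pi$ shifts this block, and $s=0$ otherwise. Define
$$\mu_{a,j}(g)=\frac{\sum_{|i-a|\le B}m_i(g)\,p_i(t_j(g),P(g)_j)}{\sum_{|i-a|\le B}m_i(g)},\qquad\lambda_j(g,\pi)=\sum_{a=4\ell+1-s}^{5\ell-s}\mu_{a,j}(g).$$
The denominator is at least $1$ by (R3). Also, $\mu_{a,j}=1$ if $t_j\ge a+B$, and $\mu_{a,j}=0$ if $t_j\le a-B-1$. Two properties of the *phase* $\lambda_j$ follow.

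- (P1) Up to $O(B)$, $\lambda_j$ equals $t_j(g)-4\ell$ clipped to $[0,\ell]$.
- (P2) Changing $s$ from $0$ to $1$ changes $\lambda_j$ by at most $1$. It adds exactly $1$ if $\lambda_j\in[0.2\ell,0.8\ell]$.

**Lemma C.1.** *If $g,g'\in G_k$, and the pairs $(g,\pi)$ and $(g',\pi')$ cover a common point, then for every nonempty set $J$ of cells,*
$$\frac1{|J|}\sum_{j\in J}|\lambda_j(g,\pi)-\lambda_j(g',\pi')|\lesssim|J|^{-1/2}+h.$$

*Proof.* Both paths have offsets in $\{0,1\}$. Composing them joins $g$ to $g'$ in band 1, with pairwise differences at most $10h$ and cost at most $10\sqrt3h\le e_n$. So (1) applies. On $[2\ell,8\ell]$, this path is the translation $a\mapsto a+s-s'$. Use it to identify indices, so that the two phases are sums over the same range.

By (1), the composite matching has error at most $2\varepsilon+3\delta/10+10h\le\delta$, except over the $O(1)$ output edges that touch a cell dirty for $g$ or $g'$. An output edge is monotone, so it cannot be matched to both the rise and the fall of a peak. By (R1), both coordinates advance by $O(b)$ over such an edge.

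Lemma A.2(b) now bounds $|t-t'|$ by $O(b)$. Since $g,g'\in G_k$, the exceptional stretches avoid $[2\ell,8\ell]$. Therefore all rigid peaks of $g$ in $[3\ell,6\ell]$ are fixed.

Pass from one phase to the other in two stages.

1. Replace the passage values, keeping the weights of $g$. Only rigid peaks have positive weight. By Lemma A.3, at most one of their passage values changes, by at most $5|P(g)_j-P(g')_j|$. It enters $O(B)$ terms.
2. Replace the weights. Each normalized weight changes by $\lesssim h$. Only $O(B)$ terms are affected, since the others are averages of all zeros or all ones.

So the phases differ by $\lesssim|P(g)_j-P(g')_j|+h$. Average over $J$, using (1) and Cauchy–Schwarz. ∎

### C.3 Cutoff functions

Let
$$\phi(z)=\sup_{g\in G,\ \pi\text{ elementary}}\big(1-c_\pi(g,z)/h-|\pi|\ell^{-0.6}\big)_+.$$
Define $\phi_k$ by restricting to $g\in G_k$. Define $\phi_k^0$ by also requiring $\pi$ to be diagonal on block $k$. Empty suprema are $0$. These functions are $\sqrt2/h$-Lipschitz, and $\phi=1$ on $G$.

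At any $z$ with $\phi(z)>0$, choose a maximizing sequence along which $\pi$ and the set $\{k:g\notin G_k\}$ are constant. It shows that $\phi_k(z)=\phi(z)$ for all but $O(1)$ blocks, and $\phi_k^0(z)=\phi(z)$ for all but $O(\ell^{0.6})$ blocks.

Gradients of Lipschitz functions agree almost everywhere on the set where the functions agree. Write $\nabla_k$ for the gradient in block $k$ and $\mathbb E$ for uniform expectation. Then
$$\frac1L\sum_k\mathbb E\phi_k\ge\mathbb E\phi-o(1),\qquad\frac1L\sum_k\mathbb E|\nabla_k\phi_k|^2=O\Big(\frac1{h^2L}\Big)=o(1).\tag{2}$$

Next define a random pair $z^-,z^+$. Outside block $k$, they share uniform coordinates. Inside it, take a uniform $u\in[0,1]^{10\ell-1}$ and a uniform shift $(i,i')$. Repeat $u_i$ to obtain $z^+$, and repeat $u_{i'}$ to obtain $z^-$.

If $\pi$ is diagonal on block $k$, let $\pi^+$ add this shift to it. Then $c_{\pi^+}(g,z^+)=c_\pi(g,z^-)$, so
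$$\phi_k(z^+)\ge\phi_k^0(z^-)-\ell^{-0.6}.\tag{3}$$

We also claim that
$$\frac1L\sum_k\mathbb E(\phi_k-\phi_k^0)(z^-)=o(\theta).\tag{4}$$
To see this, put $\eta=\ell^{-1.6}$. Move the second copy of the repeated sample in the direction of $1/2$, by a uniform amount in $[0,\eta]$. The resulting point has density at most $\nu_k/(\ell\eta)$, where $\nu_k$ counts adjacent pairs in block $k$ that differ by at most $\eta$. Now $\nu_k\le1+\nu_k(\nu_k-1)$ and $\mathbb E\nu_k(\nu_k-1)=O(\ell^2\eta^2)$. Hence the left side of (4) is
$$O\Big(\frac\eta h+\frac{\ell^{0.6}}{L\ell\eta}+\ell\eta\Big)=O(\ell^{-0.6}).$$

### C.4 A twisted Poincaré inequality

**Lemma C.2.** *Fix $k$ and all coordinates outside block $k$. Taking expectations within the block, put $\Gamma^2=\mathbb E|\nabla_k\phi_k|^2$ and $\alpha=\mathbb E(\phi_k-\phi_k^0)(z^-)$. If $C$ is large enough, then, uniformly,*
$$\mathbb E\phi_k\le O(\Gamma+\alpha/\theta)+o(1).$$

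*Proof.* Work in the cube $[0,1]^{10\ell}$, and put $S=\{\phi_k>0\}$. We may assume $\mathbb E\phi_k>\Gamma$.

*Step 1: a trace inequality.* For Lipschitz $F$ on $[0,1]$, integration by parts gives
$$F(a)-\int_0^1F=\int_0^1F'(t)(t-\mathbf 1_{t>a})\,dt.$$
Apply this in coordinate $i+1$ with $a=z_i$, average over the $\ell$ possible sites of the repetition, and use Cauchy–Schwarz. Every complex Lipschitz $F$ on the cube then satisfies
$$|\mathbb EF(z^\pm)-\mathbb EF|\le\theta\|\nabla F\|_{L^2}.\tag{5}$$

*Step 2: a base point.* Take independent uniform $u,v\in[-1,1]^{10\ell}$, and put $z(t)_a=\operatorname{dist}(u_a+tv_a,2\mathbb Z)$ for $0\le t\le1$. Each $z(t)$ is uniform, the endpoints are independent, and the path has length at most $\sqrt{10\ell}$.

Given $z(t)$, the velocity coordinates are independent, centered and bounded by $1$. So the expected variation of $\phi_k$ along the path is at most $\Gamma$. A path that leaves $S$ has variation at least $\phi_k(z(0))$. Hence some $z^*\in S$ satisfies
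$$\mathbb E\big[\phi_k(z(0))\mathbf 1_{\{\text{path}\subseteq S\}}\ \big|\ z(1)=z^*\big]\ge\mathbb E\phi_k-\Gamma.\tag{6}$$

*Step 3: a slowly varying function.* For each $z$ covered by a pair with $g\in G_k$, choose one such pair and call its phases $\lambda_j(z)$. By (R1) and (P1), there is a set $J$ of $\Omega(\ell)$ cells with $\lambda_j(z^*)\in[0.4\ell,0.6\ell]$. Define
$$A=\frac1{|J|}\sum_{j\in J}\lambda_j,\qquad D=\frac1{|J|}\sum_{j\in J}\operatorname{dist}(\lambda_j,[0.4\ell,0.6\ell]),\qquad f=\Big(1-\frac{bD}\ell\Big)_+\exp(\mathrm i\theta A).$$
Set $f=0$ at uncovered points.

For $z\in S$, one pair covers the entire ball of radius $2h$ about $z$. By Lemma C.1, $A$ and $D$ oscillate by $\lesssim\theta$ on this ball. So $f$ oscillates there by at most some $\xi\lesssim1/\ell$.

Along any path counted in (6), we get $D\lesssim\theta\sqrt\ell/h=1/h$, because $D(z^*)=0$. For large $C$, this gives $D\le\ell/(2b)$ and hence $|f|\ge1/2$. Large $C$ also gives $\xi/h=o(1)$.

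On $S$, replace each of the real and imaginary parts $f_0$ of $f$ by
$$z\mapsto\inf_{\|y-z\|\le2h}\big(f_0(y)+\xi\|y-z\|/h\big).$$
Only points with $\|y-z\|\le h$ matter in this infimum. So the resulting $\tilde f$ is locally $2\xi/h$-Lipschitz on $S$ and within $2\xi$ of $f$.

Put $F=\phi_k\tilde f$ on $S$, and $F=0$ elsewhere. Then $F$ is Lipschitz, and
$$\|\nabla F\|_{L^2}\le O(\Gamma)+o(1),\qquad\mathbb E|F|\ge(\mathbb E\phi_k-\Gamma)/3.\tag{7}$$

*Step 4: the twist.* Suppose $\phi_k^0(z^-)>0$. Then some $(g,\pi)$, diagonal on the block, covers $z^-$, and $(g,\pi^+)$ covers $z^+$. Compute $A$ and $D$ from these two pairs.

By (P2), $D$ changes by at most $1$. If $D<\ell/b$ for the first pair, then all but a fraction $5/b$ of $J$ has phase in $[0.2\ell,0.8\ell]$, so $A$ increases by $1+O(1/b)$. Returning to the chosen pairs by Lemma C.1, we obtain
$$|f(z^+)-\exp(\mathrm i\theta)f(z^-)|=O(b/\ell+\theta/b+\xi)=o(\theta).$$
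The remaining event $\phi_k^0(z^-)=0$ contributes at most $\alpha$ to $\mathbb E\phi_k(z^-)$.

By (5), the difference $\phi_k(z^+)-\phi_k(z^-)$ has mean at most $2\theta\Gamma$. By (3), its negative part has mean at most $\alpha+o(\theta)$. Its absolute value thus has mean at most $2\theta\Gamma+2\alpha+o(\theta)$. Altogether,
$$\mathbb E|F(z^+)-\exp(\mathrm i\theta)F(z^-)|\le O(\theta\Gamma+\alpha)+o(\theta).$$

*Step 5: conclusion.* Combine the last display with (5) and (7). Since $|1-\exp(\mathrm i\theta)|\ge\theta/2$, we get $|\mathbb EF|\le O(\Gamma+\alpha/\theta)+o(1)$. The Poincaré inequality on the unit cube gives $\mathbb E|F-\mathbb EF|\le\|\nabla F\|_{L^2}$. Now (7) proves the lemma. ∎

Average Lemma C.2 over $k$ and the outside coordinates. By (2) and (4), $\mathbb E\phi=o(1)$. Since $\phi=1$ on $G$, this proves Theorem 3.4(a). ∎

## D Proof of Theorem 3.4(b)

Use the front end of Section 3.3. Let $x$ be regular, and let $y$ be joined to $x$ by any warping path of cost at most $e=T^{-1/3}\log^{-C}T$. By (R1), $S_x=\Theta(T)$, and an arc of $\gamma_x$ of length $\Lambda$ contains $O(b(1+\Lambda))$ samples.

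**Comparing the curves.** Put $\delta_i=\max|x_i-y_j|$ over the $j$ matched to $i$, and $\rho_i=\max_{i-b\le i'\le i}\delta_{i'}$. Then $\sum\rho_i^2\lesssim e^2$. Let $\omega(s)^2$ be the sum of $\rho_i^2$ over samples within arc length $20\ell$ of $s$. Thus $\omega\lesssim e$ and $\int\omega^2\lesssim\ell e^2$.

The map $y\mapsto\hat y$ commutes with repeating samples, so we may run it on both series along the path. Each update is nonexpansive in the maximum norm of state and input. On entering a peak of $x$, both states become their inputs minus $\kappa$. Hence $|\hat x_i-\hat y_j|\le\rho_i$ for matched $i,j$.

While $i$ stays constant, $y$ varies by less than $2\kappa$. So $\hat y$ is monotone there and has variation at most $2\rho_i$. From $i$ to $i+1$, the two edge lengths differ by at most $\rho_i+\rho_{i+1}$.

Let $s+E(s)$ be the arc length on $\hat y$ when the arc length on $\hat x$ first reaches $s$. Extend $E$ by $0$ for $s<0$ and by $S_y-S_x$ for $s>S_x$. Put
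$$\Phi(s)=s+\int_s^{s+1}E.$$
Then $|\Phi'-1|\lesssim e$ and $\int|\Phi'-1|\lesssim\sqrt Te$. In particular, $\Phi$ is an increasing bijection.

Let $s\in[-\ell,S_x+\ell]$, and let $s'$ and $s'+t$ lie within $10\ell$ of $s$. Cauchy–Schwarz gives $|E(s'+t)-E(s')|\lesssim\sqrt{1+|t|}\,\omega(s)$. Also, $|\gamma_y(s'+E(s'))-\gamma_x(s')|\le\omega(s)$. Since $\gamma_y$ is 1-Lipschitz,
$$|\Phi(s'+t)-\Phi(s')-t|+|\gamma_y(\Phi(s')+t)-\gamma_x(s'+t)|\lesssim\sqrt{1+|t|}\,\omega(s).\tag{8}$$

**Comparing the anchors.** Suppose $d_u(x,s)$ and $d_u(x,s')$ are both at most $4\kappa$. Trim two units from both ends of the two arcs, so that they lie in $[0,S_x]$. They give subcurves of $x$, each spanning time at least $2b$, matched with error at most $10\kappa\le\delta$ at constant arc-length offset $s'-s$. Lemma A.2(a) forces $|s-s'|\le1$.

Now suppose $q_u(x)>0$ or $q_u(y)>0$. By (8), both minima of $d_u$ are at most $2\kappa$, so both anchor weights have mass at least $\kappa^2$. Put $s'=a_u(x)-b$. By the previous paragraph and (8), the weights are supported within distance $2$ of $s'$ and $\Phi(s')$ respectively. Comparing them by (8) gives
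$$|q_u(y)-q_u(x)|+|a_u(y)-\Phi(a_u(x))|\lesssim\omega(s)\quad\text{if }|s-a_u(x)|\le5\ell.\tag{9}$$
Likewise, $|\Phi(0)|$ and $|\Phi(S_x)-S_y|$ are $\lesssim\omega(s)$ for $s$ within $5\ell$ of the corresponding end.

Substitute $s\mapsto\Phi(s)$ in the integral defining $W_c(y)$. By (8) and (9), simultaneously for all $c$,
$$|W_c(y)-W_c(x)|\lesssim\frac1\ell\Big(\int_{-\ell}^{S_x+\ell}\omega+\sqrt Te\Big)\lesssim e\sqrt{T/\ell}.\tag{10}$$

**The choice is stable.** Over the Gumbel variables, $c(x)=c$ with probability $P_c\propto\exp(b^2W_c(x))$. The winner leads every competitor by more than $t$ with probability
$$\sum_c\frac{P_c}{P_c+\exp(t)(1-P_c)}\ge\exp(-t).$$
For large $C$, (10) is $o(b^{-2})$. So with probability $1-o(1)$, we have $c(y)=c(x)$ for all admissible $y$ at once.

**The anchors are well spaced.** Call $c$ *locally optimal* if adding or deleting one pattern never raises $W_c(x)$ by more than $\tau$. Charge each other $c$ to an improving neighbor. This shows that $c(x)$ fails to be locally optimal with probability at most $|U|\exp(-b^2\tau)=o(1)$.

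Each pattern contributes a tent of normalized area $q_u^2$ to the maximum in $W_c$. A locally optimal $c$ has three properties.

1. Every $u\in c$ has $q_u(x)>0$. Otherwise deleting $u$ gains $2\tau$.
2. Every slot has length at most $2\ell$. Otherwise some pattern with $q_u\ge\kappa/2$ has its anchor within $1$ of the slot's midpoint. Its tent is disjoint from the others, so adding it gains at least $\kappa^2/4-2\tau=2\tau$.
3. Anchors are more than $\tau\ell$ apart. Otherwise the lower of two nearby tents exceeds the higher by at most $\tau$, on a set of length at most $2\kappa\ell$. Deleting it gains at least $2\tau-2\kappa\tau>\tau$.

Hence there are $\Theta(T/\ell)$ slots. By (8) and (9), the anchors of $y$ are defined, appear in the same order, and leave slots of length at most $3\ell$. If $N/T$ is a large enough constant, neither input triggers the padding rule.

**Comparing the outputs.** Let $s_j$ and $s_j'$ be the sampling positions for $x$ and $y$. They are the same convex combination of corresponding slot endpoints. By (8) and (9), $|s_j'-\Phi(s_j)|\lesssim\sqrt\ell\,\omega(s_j)$, and so
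$$|P(y)_j-P(x)_j|\lesssim\sqrt\ell\,\omega(s_j).$$
Each $\rho_i$ enters $\omega(s_j)$ for $O(\ell)$ cells. Therefore $\|P(y)-P(x)\|\lesssim\ell e$, which is below $r$ for large $C$ and $T$.

Thus every regular $x$ has $e_P(x,r)\ge e$ with probability $1-o(1)$ over the Gumbel variables, uniformly in $x$. By Lemma A.1 and Fubini's theorem, one fixed choice of these variables works on a set of inputs of measure $1-o(1)$. ∎
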